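# The Age Region of UAV Data Collection with Battery Recharging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the ages of information (AoI) that battery-limited UAVs can maintain for sensor nodes (SNs) in the plane, when data must be flown to a base station and flying and hovering use equal power. The reachable disc is divided into zones whose size is proportional to their distance from the range limit. The answer is one inequality on the reciprocal ages: it is Euclidean within a zone, additive across zones, and has a linear term for hovering. For every placement, deadlines of at least two battery lifetimes that satisfy the inequality are met at all times by a schedule computed in cubic time. If the SNs are placed independently with bounded density in their zones, no policy improves on such deadlines by more than a constant factor, except with small probability. The constant is independent of the number of SNs, their cost functions, the fleet size and the recharging function. For such placements we obtain a guarantee for arbitrary nondecreasing costs and, over long horizons, a closed form for polynomial costs. Finally, for one UAV with linear costs, linear charging and no hovering, we determine the worst-case long-run constant for dense fields of radius $R$ within a factor $1.11B/(B-2R)$, where $B$ is the flight distance per charge.

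## I. Introduction

### A. Motivations

A UAV that keeps a base station (BS) informed about many SNs must decide which SNs share a trip, how often each is visited, and when to recharge. Ahani, Yuan and Zhao [1] formulated this as age-optimal UAV scheduling (AUS), with a separate AoI cost function for every SN. They proved NP-hardness, treated a symmetric case with one SN per trip, and evaluated a labeling heuristic against a greedy rule on SNs scattered over a disc. The value of the optimum, and the age profiles that are possible at all, remained unknown.

In [2], one route through all SNs is optimized. In [3], an agent without a battery limit moves on a graph. For patrolling with unequal priorities, [4] gives logarithmic approximation factors, [5] adds recharging, and [6] obtains constant factors on trees. For the related model of randomly arriving demands in $K$ priority classes, the upper and lower bounds of [7] differ by a factor $2K^2$. Explicit laws are known at two extremes. A tour through $S$ random points has length of order $\sqrt S$ [8], [9]. Sources served one at a time obey a square-root law [10] and a density condition on their deadlines [11].

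AUS lies between these extremes. A trip that refreshes an urgent SN can also refresh many less urgent ones, and the battery determines how far it may deviate to do so. To our knowledge, no earlier result quantifies this sharing within a factor independent of the number of priority levels.

### B. Contributions

Let $A_s$ be the target age of SN $s$ and $h_s$ its hovering time. Let $\ell_s$ be the size of its zone, $U$ the number of UAVs, and $\Theta$ the duration of a full flight and a full recharge. We show that the age region is described by

$$
\sum_{\text{zones }Q}\Big(\sum_{s\in Q}\frac1{A_s^2}\Big)^{1/2}+\sum_s\frac{h_s}{\ell_sA_s}\ \lesssim\ \frac U\Theta,\qquad A_s\gtrsim B .
$$

SNs with targets beyond the time horizon are left out of the sums.

- The condition is necessary for independent placements with bounded density in each zone. This holds even for policies that know all positions and meet each target only a fixed fraction of the time (Theorem 2).
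- The condition is sufficient for every placement, with hard deadlines and no violation of the battery capacity (Theorem 3).
- For the random placements, we solve AUS with arbitrary nondecreasing costs up to a constant dilation of age (Corollary 5). Polynomial costs have a closed form over long horizons (Corollary 6). With linear weights $w_s$, no hovering and a bounded number of zones, the optimum for one UAV has order $\Theta(\sum_s w_s^{2/3})^{3/2}$.
- For one UAV with linear costs, linear charging and no hovering, we nearly determine the worst-case constant in this last law (Theorem 7).

Several tools are borrowed. Lemma 4 is a form of the weighted Erdős–Szekeres theorem [12]. Its splitting step also follows from entropy splitting [13], and our proof adapts the greedy removal of chains in [14]. Dyadic packing is standard in pinwheel scheduling [11], and the excess of a path is used as in [15]. Theorem 7 uses power diagrams [16], the divergence calculation from the transport proof of the isoperimetric inequality, and golden-ratio scheduling [17].

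## II. System Model

We use the planar case of the model in [1], allowing $U\ge1$ identical UAVs of unit speed. The BS is at the origin. SN $s\in\{1,\dots,S\}$ is at $x_s$ and requires hovering time $h_s\ge0$. Flying and hovering consume one unit of energy per unit of time. A *trip* leaves the BS, samples some SNs, and returns. Its duration is at most the battery capacity $B$. We assume $2|x_s|+h_s\le B$, so that every SN can be served.

The UAVs start at the BS with full batteries and may recharge simultaneously. A charging session of length $w$ adds $g(w)$ units of energy, up to capacity. Let $\tau$ be the least total length of sessions whose gains $g(w)$ sum to at least $B$. We assume that this minimum exists, and make no other assumption on $g$. Put $\Theta=B+\tau$. The horizon is $T\ge\Theta$.

The AoI $a(s,t)$ is the time since the freshest delivered sample of $s$ was taken, with $a(s,0)=0$. For nondecreasing functions $f_s\ge0$, the cost of a schedule is

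$$
J=\frac1T\int_0^T\sum_s f_s(a(s,t))\,dt .
$$

The *margin* of a point is $m(x)=B/2-|x|$. Fix $\kappa\ge2$.

**Definition.** *Zones* are disjoint Borel sets. Each zone $Q$ lies in an axis-parallel square of side $\ell_Q>0$ and satisfies

$$
2\ell_Q\le m(x)\le\kappa\ell_Q\qquad(x\in Q).
$$

Every SN lies in a zone. We write $s\in Q$, $\ell_s=\ell_Q$ and $\eta_s=h_s/\ell_s$. Note that $\eta_s\le2\kappa$.

For example, the maximal half-open dyadic squares on which $m$ is at least twice the side length partition the open disc $|x|<B/2$. This is its Whitney decomposition, and it has $\kappa=7$.

**Definition.** In a *random deployment*, the zone, hovering time and cost function of each SN are arbitrary and fixed. The positions are independent, and $x_s$ has density at most $\kappa/\ell_s^2$ on its zone. A *policy* is any measurable, possibly randomized, rule that sees all positions and returns a feasible schedule.

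The experiments of [1] use a disc of radius $R=B/6$. Independent uniform positions in that disc, conditioned on their quadrants, form a random deployment with four zones, $\ell_Q=R$ and $\kappa=3$.

For $r\in[0,\infty)^S$, define the *load*

$$
\|r\|_*=\sum_Q\Big(\sum_{s\in Q}r_s^2\Big)^{1/2}+\sum_s\eta_sr_s .
$$

**Definition.** The *rates* of a deadline vector $A$ are $r_s=1/A_s$ if $A_s<T$, and $r_s=0$ otherwise. The vector is *admissible* if

$$
A_s\ge2B\ \text{ for all } s,\qquad \|r\|_*\le\frac{U}{16\,\Theta}. \tag{1}
$$

Admissibility does not depend on where the SNs lie within their zones.

**Remark.** Each UAV is airborne for a total time

$$
T_{\rm air}\le5BT/\Theta. \tag{2}
$$

To see this, group its consecutive charging sessions so that each complete group adds between $B$ and $2B$ units, and the remainder adds less than $B$. If there are $n$ complete groups, then $n\tau\le T$ and $T_{\rm air}\le2B(n+1)$. Hence $\tau T_{\rm air}\le4BT$. Adding $BT_{\rm air}\le BT$ gives (2).

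## III. Converse Analysis

We assign prices to the SNs and bound the price that one trip can collect. A trip may cross zones of many sizes. However, a trip that approaches the range limit must be almost radial in the larger zones, and it can collect little there.

**Lemma 1.** *For every $\varepsilon\in(0,1)$ there are $\beta,C_1>0$, depending only on $\kappa$ and $\varepsilon$, with the following property. Take a random deployment and fixed numbers $z_s\ge0$ with $\sum_{s\in Q}z_s^2\le1$ in each zone. There is a set $G$ of SNs, determined by the positions, such that:*

1. *$\Pr(s\notin G)\le\varepsilon/4$ for every $s$, and $|x_s|\ge\beta B$ for $s\in G$;*
2. *on every trip, the visited SNs of $G$ satisfy $\sum(z_s+\eta_s)\le C_1$.*

*Proof.* We consider only zones that contain an SN. By the density bound, each has area at least $\ell_Q^2/\kappa$.

*Counting zones.* Call $Q$ *near* $x$ if $\operatorname{dist}(x,Q)\le2\kappa\ell_Q$. The zones near $x$ with $\ell_Q\in[\lambda,2\lambda)$ lie in a disc of radius $6\kappa\lambda$, so there are at most $36\pi\kappa^3$ of them. For an integer $k\ge0$, let $Z_k(s)$ consist of the zones near $x_s$ with

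$$
\ell_s/\kappa\le\ell_Q<64^{k+1}\ell_s .
$$

This family depends only on $x_s$ and contains the zone of $s$. It has at most $M(k+1)$ members, where $M=36\pi\kappa^3(7+\log_2\kappa)$.

*The set $G$.* Define

$$
d_k(x,y)=|x-y|+64^k\big(|x-y|-\big||x|-|y|\big|\big).
$$

For constants $\beta\le1/4$ and $\gamma>0$ chosen below, put $s$ in $G$ if $|x_s|\ge\beta B$ and

$$
d_k(x_s,x_j)\ge\gamma2^kz_j\ell_j \tag{3}
$$

for every $k\ge0$ and every $j\ne s$ whose zone belongs to $Z_k(s)$.

A zone that meets the disc $|x|<\beta B$ has $\ell_Q\ge B/(4\kappa)$. Hence $\Pr(|x_s|<\beta B)\le16\pi\kappa^3\beta^2$. Choose $\beta$ to make this at most $\varepsilon/8$.

Now fix $x$ with $|x|\ge\beta B$. Suppose $|y|\le B/2$ and $d_k(x,y)<d$, and let $\alpha\in[0,\pi]$ be the angle between $x$ and $y$. Then $\big||x|-|y|\big|<d$ and

$$
4|x||y|\sin^2(\alpha/2)=|x-y|^2-(|x|-|y|)^2\le2\cdot64^{-k}d^2 .
$$

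Thus $\alpha\le\pi8^{-k}d/\sqrt{2|x||y|}$. Integrating in polar coordinates, these points $y$ occupy area at most $2\pi8^{-k}d^2/\sqrt\beta$.

Condition on $x_s$ with $|x_s|\ge\beta B$. By independence and a union bound, (3) fails with probability at most

$$
\sum_{k\ge0}M(k+1)\,\frac{2\pi\kappa\gamma^2\,2^{-k}}{\sqrt\beta}=\frac{8\pi M\kappa\gamma^2}{\sqrt\beta}.
$$

Choose $\gamma$ to make this at most $\varepsilon/8$. This proves the first claim.

*Hovering.* Shortcut a trip so that it visits only its SNs in $G$, each once, along straight segments. We may assume that some SN remains. Let $s^*$ be one farthest from the BS, and put $\mu=m(x_{s^*})$. Split the trip at $s^*$ into two legs, both directed from the BS to $s^*$.

The *excess* of a directed path from $x$ to $y$ is its length minus $(|y|-|x|)$. Excess is nonnegative and additive. By the battery constraint, the excesses of the two legs and the total hovering time sum to at most $2\mu$. Every visited SN has $\ell_s\ge\mu/\kappa$, and therefore $\sum\eta_s\le2\kappa$.

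*Flying.* Fix a visited zone $Q$ and put

$$
k=\max\{0,\lfloor\log_{64}(\ell_Q/\ell_{s^*})\rfloor\}.
$$

Since $\mu\le\kappa\ell_Q$ and $\mu\le\kappa\ell_{s^*}$, we have $64^k\mu\le\kappa\ell_Q$.

For each visited $j\in Q\setminus\{s^*\}$, let $j'$ be the next SN of $Q$ on its leg, or $s^*$ if there is none. The stretches from $j$ to $j'$ do not overlap. On one leg, their total length is at most $\kappa\ell_Q-\mu$ plus the excess of that leg. On both legs together, their length is thus at most $2\kappa\ell_Q$ and their excess is at most $2\mu$.

In particular, $Q$ is near $x_{s^*}$. Also $\ell_Q\ge\mu/\kappa\ge\ell_{s^*}/\kappa$, so $Q\in Z_k(s^*)$. Consequently (3) applies to every pair $(j',j)$, and

$$
\gamma2^k\ell_Q\sum_jz_j\le\sum_jd_k(x_{j'},x_j)\le2\kappa\ell_Q+2\cdot64^k\mu\le4\kappa\ell_Q .
$$

At most $M(k+1)$ visited zones have a given value of $k$. Summing over the zones and adding $z_{s^*}\le1$ gives $\sum z_s\le1+16\kappa M/\gamma$. Take $C_1=1+2\kappa+16\kappa M/\gamma$. ∎

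**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C=C(\kappa,\varepsilon)$ with the following property. For every random deployment and every policy, there is a deterministic admissible vector $A$ such that*

$$
\Pr\big(a(s,t)\ge A_s/C\big)\ge1-\varepsilon\qquad\text{for every } s,
$$

*where $t$ is an independent uniform time in $[0,T]$.*

*Proof.* Let $q_s$ be an $\varepsilon$-quantile of $a(s,t)$, so that

$$
\Pr(a(s,t)<q_s)\le\varepsilon\le\Pr(a(s,t)\le q_s).
$$

Take $\beta$ and $C_1$ from Lemma 1. We have $a(s,t)\ge\min\{t,|x_s|\}$, and each of the events $t<\varepsilon T/4$ and $|x_s|<\beta B$ has probability at most $\varepsilon/4$. Hence $q_s\ge B\min\{\varepsilon/4,\beta\}$.

Put $r_s=1/q_s$ if $q_s\le\varepsilon T/4$, and $r_s=0$ otherwise. For $s\in Q$ let $z_s=r_s/(\sum_{j\in Q}r_j^2)^{1/2}$, with $0/0=0$. These numbers are deterministic, and $\|r\|_*=\sum_s(z_s+\eta_s)r_s$. Let $G$ be the set given by Lemma 1.

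Let $n_s$ count the trips that deliver a sample of $s$ by time $T$. The age of $s$ can be at most $q_s$ only within time $q_s$ after the start or after a delivery. If $r_s>0$, it follows that

$$
\varepsilon\le\Pr(s\notin G)+\frac{q_s}T\,\mathbb E\big[(n_s+1)\mathbf 1_{s\in G}\big]\le\frac\varepsilon2+\frac{q_s}T\,\mathbb E\big[n_s\mathbf 1_{s\in G}\big].
$$

Thus $\mathbb E[n_s\mathbf 1_{s\in G}]\ge\varepsilon Tr_s/2$ for all $s$.

A trip that visits $G$ lasts at least $2\beta B$. By (2), there are at most $5UT/(2\beta\Theta)$ such trips. Lemma 1 now gives

$$
\frac{\varepsilon T}2\|r\|_*\le\mathbb E\sum_{s\in G}(z_s+\eta_s)n_s\le\frac{5C_1UT}{2\beta\Theta}.
$$

Set $C=\max\{80C_1/(\varepsilon\beta),\,8/\varepsilon,\,2/\beta\}$ and $A_s=Cq_s$. Then $A_s\ge2B$. If $A_s<T$, then $q_s\le\varepsilon T/4$, so the rates of $A$ are at most $r_s/C$. Their load is at most $U/(16\Theta)$, as required. ∎

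Some assumption on the positions is needed here. If all SNs lie on one ray and need no hovering, a single trip serves them all.

## IV. Algorithm Design

**Theorem 3.** *For every placement of the SNs in zones and every admissible vector $A$, there is a feasible schedule with $a(s,t)\le A_s$ for all $s$ and all $t\in[0,T]$. A description of it is computed in $O(S^3)$ arithmetic operations.*

The algorithm labels each SN with an interval whose length is proportional to its rate. The SNs whose intervals contain a given point will form a feasible trip. An evenly spread sequence of points then gives the schedule.

SNs with $A_s\ge T$ need no visit and are discarded. For the others, put $\sigma=\Theta/U$ and $u_s=2\sigma/A_s$. By (1), $\|u\|_*\le1/8$.

### A. Graph Representation

Sort the SNs of a zone by first coordinate, breaking ties by second coordinate and then by index. For $i$ before $j$, write $i\prec_1j$ if the second coordinate of $i$ is at most that of $j$. Otherwise write $i\prec_2j$.

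These relations define two transitive acyclic graphs, and every pair of SNs is joined in exactly one of them. A *chain* is a path in either graph. It is monotone in both coordinates, so its geometric length is at most $2\ell_Q$. Flying to a chain, along it, and back takes at most

$$
2(B/2-2\ell_Q)+2\ell_Q=B-2\ell_Q .
$$

Hence **a chain with $\sum\eta_s\le2$ is a feasible trip.** The *weight* of a chain is the sum of its $u_s$.

### B. Label Creation

**Lemma 4.** *Take any set of SNs in one zone, and put $N=(\sum u_s^2)^{1/2}$. There are intervals $I_s\subseteq[0,2N)$ of lengths $u_s$ such that the SNs whose intervals contain any given point form a chain.*

*Proof.* Give SN $s$ a capacity $c_s=u_s$, and call it live while $c_s>0$. As long as the live SNs contain a $\prec_1$-chain of weight greater than $N$, subtract the smallest capacity on that chain from all its members. Each step exhausts an SN. Let $P_i$ be the chain and $\delta_i$ the amount subtracted in step $i$. At the end,

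$$
N\sum_i\delta_i\le\sum_i\delta_i\sum_{s\in P_i}u_s=\sum_su_s(u_s-c_s)\le N^2,
$$

so $\sum_i\delta_i\le N$.

Let $\mathcal S_1$ be the SNs still live and $\mathcal S_2$ the others. Every $\prec_1$-chain in $\mathcal S_1$ has weight at most $N$. A $\prec_2$-chain $P$ in $\mathcal S_2$ meets each $P_i$ at most once. Its weight is therefore $\sum_i\delta_i|P\cap P_i|\le N$.

For $b\in\{1,2\}$ and $s\in\mathcal S_b$, let $\lambda_s$ be the largest weight of a $\prec_b$-chain in $\mathcal S_b$ ending at $s$. Put $I_s=[\lambda_s-u_s,\lambda_s)\subseteq[0,N)$. If $i\prec_bj$ in $\mathcal S_b$, then $\lambda_j-u_j\ge\lambda_i$, so $I_i$ and $I_j$ are disjoint. The SNs of $\mathcal S_b$ whose intervals share a point thus form a chain of the other order. Finally, translate the intervals of $\mathcal S_2$ by $N$. ∎

### C. Label Packing

*Proof of Theorem 3.* Call $s$ *light* if $\eta_s\le1$, and *heavy* otherwise. Apply Lemma 4 to the light SNs of each zone $Q$, and call the resulting norm $N_Q$. Place the ranges of the different zones side by side. Append a private interval of length $u_s$ for each heavy SN.

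Dilate the whole arrangement by 4. Within the interval of $s$, choose a dyadic interval $D_s$ with $u_s\le|D_s|<2u_s$. This is possible because an interval contains a dyadic interval of any dyadic length up to half its own.

Next we limit the hovering on each trip. Order the SNs by nonincreasing $|D_s|$. Let $e_s$ be the sum of $\eta_j$ over the earlier SNs $j$ with $D_j\supseteq D_s$, and assign $s$ to *layer* $\lfloor e_s\rfloor$.

The intervals containing a point $y$ are nested, and their values $e_s$ are the successive partial sums of their $\eta$-values. So the light SNs at $y$ in any one layer have $\sum\eta_s\le2$. They form a chain, and hence a feasible trip. A heavy SN is alone on its interval and is also a feasible trip.

Let $E_k$ be the union of the intervals in layer $k$. For $k\ge1$, every $y\in E_k$ satisfies $\sum_{s\text{ light}}\eta_s\mathbf 1_{y\in D_s}\ge k$. Therefore

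$$
\sum_{k\ge0}|E_k|\le8\sum_QN_Q+4\sum_{s\text{ heavy}}u_s+\sum_{s\text{ light}}\eta_s|D_s|\le8\|u\|_*\le1 .
$$

Take the maximal intervals of every layer and place them side by side in $[0,1)$, longest first. Move the intervals of the same layer that they contain along with them. All intervals remain dyadic. Each point of $[0,1)$ now specifies one feasible trip, possibly empty.

Let $y_n$ be the van der Corput sequence, obtained by reflecting the binary digits of $n=0,1,\dots$ about the binary point. It enters a dyadic interval of length $2^{-j}$ exactly when $n$ lies in one residue class modulo $2^j$. At time $n\sigma$, UAV number $n\bmod U$ starts the trip specified by $y_n$. It has time $U\sigma=B+\tau$ to return and recharge before its next trip.

SN $s$ is visited once in every $1/|D_s|$ consecutive trips, and each trip delivers within time $B$ of its start. Hence

$$
a(s,t)\le\frac\sigma{|D_s|}+B\le\frac{A_s}2+B\le A_s .
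$$

Lemma 4 uses $O(S)$ longest-path computations of $O(S^2)$ operations each, which dominates the running time. The output is a period and an offset for every SN. ∎

## V. Performance Evaluation

### A. Arbitrary Cost Functions

For $\lambda>0$, let $\Phi(\lambda)$ be the infimum of $\sum_sf_s(\lambda A_s)$ over admissible vectors $A$. This is a resource allocation problem with no routing in it.

**Corollary 5.** *For every $\varepsilon\in(0,1)$ there is $C=C(\kappa,\varepsilon)$ such that the following hold for every random deployment.*

1. *The optimal cost is at most $\Phi(1)$ for all positions. Every policy has $J\ge(1-\varepsilon)\Phi(1/C)$ with probability at least $1-\varepsilon$.*
2. *For fixed $\kappa$, polynomially many arithmetic operations and evaluations of the $f_s$ produce a schedule with*

$$
\sum_sf_s\Big(\frac{\sup_ta(s,t)}{5C}\Big)\le\Phi(1/C).
$$

*Proof.* The upper bound in part 1 is Theorem 3. For the lower bound, apply Theorem 2 with $\varepsilon^2$ in place of $\varepsilon$. Weight SN $s$ by $f_s(A_s/C)$. The weighted fraction of time in which $a(s,t)<A_s/C$ has expectation at most $\varepsilon^2$. By Markov's inequality, it exceeds $\varepsilon$ with probability at most $\varepsilon$. Otherwise $J\ge(1-\varepsilon)\sum_sf_s(A_s/C)$.

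For part 2, put $b=U/(16\Theta)$ and $\delta=b/((1+2\kappa)S)$. For positive integers $k_s$, define $\hat A_s=\max\{2B,\min\{T,1/(\delta k_s)\}\}$. Minimize $\sum_sf_s(\hat A_s/C)$ subject to

$$
\delta\sum_Q\Big\lceil\Big(\sum_{s\in Q}k_s^2\Big)^{1/2}\Big\rceil+\delta\sum_s\frac{\lceil S\eta_s\rceil}S\,k_s\le5b .
$$

Within a zone, a dynamic program records $\sum k_s^2$ and $\sum\lceil S\eta_s\rceil k_s$. Both are polynomially bounded integers. A knapsack recursion then combines the zones.

Given an admissible $A$ with rates $r$, take $k_s=\lfloor r_s/\delta\rfloor+1$. Then $\hat A_s\le A_s$ and $\|\delta k\|_*\le2b$. The two ceilings add at most $b$ and $2b$, so $k$ is feasible. The computed minimum is thus at most $\Phi(1/C)$. For every feasible $k$, the vector $5\hat A$ is admissible, and Theorem 3 schedules it. ∎

### B. Polynomial Cost Functions

Let $f_s(a)=w_sa^p$ with $w_s>0$ and $p>0$. Put $V_Q=\sum_{s\in Q}w_s^{2/(p+2)}$ and

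$$
\Psi=B^p\sum_sw_s+\Big(\frac\Theta U\Big)^p\Big[\Big(\sum_QV_Q^{\frac{p+2}{2p+2}}\Big)^{p+1}+\Big(\sum_s(w_s\eta_s^p)^{\frac1{p+1}}\Big)^{p+1}\Big].
$$

The three terms are the costs of delivery, flying and hovering.

**Corollary 6.** *Consider a random deployment with $T^p\ge\Psi/\min_sw_s$. Theorem 3 gives a schedule of cost at most $C(p)\Psi$ for all positions. Every policy has cost at least $c(p,\kappa,\varepsilon)\Psi$ with probability at least $1-\varepsilon$, where $c>0$.*

*Proof.* Since $\Phi(\lambda)=\lambda^p\Phi(1)$, it suffices to compare $\Phi(1)$ with $\Psi$. Hölder's inequality gives two identities:

$$
\min_{\sum_{s\in Q}r_s^2\le N^2}\ \sum_{s\in Q}w_sr_s^{-p}=V_Q^{(p+2)/2}N^{-p},\qquad
\min_{\sum N_i\le1}\ \sum_ic_iN_i^{-p}=\Big(\sum_ic_i^{1/(p+1)}\Big)^{p+1}.
$$

They show that the two bracketed terms of $\Psi$ are the minima of $\sum w_sr_s^{-p}$ when the respective part of $\|r\|_*$ is at most 1.

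If an admissible vector has some $A_s\ge T$, its cost is at least $\Psi$. Otherwise (1) bounds its cost below by each of the three terms of $\Psi$.

Conversely, take the deadline vectors that are optimal for the two parts of the load, each with budget $U/(32\Theta)$. SNs with $\eta_s=0$ are omitted from the second. Their coordinatewise maximum with $2B$ is admissible and costs at most $C(p)\Psi$. ∎

Take $p=1$, $U=1$ and no hovering. If each SN is alone in its zone, as can happen near the range limit, the optimum has order $\Theta(\sum\sqrt{w_s})^2$. This is the square-root law. With a bounded number of zones, as in the geometry of [1], the optimum has order

$$
\Theta\,\|w\|_{2/3},\qquad\text{where }\ \|w\|_{2/3}=\Big(\sum_sw_s^{2/3}\Big)^{3/2}.
$$

It is attained by ages proportional to $w_s^{-1/3}$.

For an example, let class $k=1,\dots,K$ have $4^k$ SNs of weight $8^{-k}$. The optimum then has order $\Theta K^{3/2}$. Time-sharing one tour per class gives order $\Theta K^2$. The lower bound that assigns an age of order $\Theta\sqrt i$ to the $i$th freshest SN gives only order $\Theta K$. Neither tour-based estimate has the right order.

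### C. The Worst-Case Constant

The constants above are large. For linear costs, a second construction gives a nearly exact one. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^5/10<1.11$, and let $W=\sum_sw_s$.

**Theorem 7.** *Let $U=1$, $h_s=0$ and $f_s(a)=w_sa$ with $w_s>0$. Let the SNs be distinct points within distance $R<B/2$ of the BS, and let $\varepsilon\in(0,1)$.*

1. *Every such instance has a schedule with*

$$
\limsup_{T\to\infty}J\le\frac{\Theta}{B-2R}\Big[\Big(\frac{\varphi^5}{10}+\varepsilon\Big)R\|w\|_{2/3}+C_\varepsilon BW\Big],
$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

2. *If charging is linear or instantaneous, there are instances with $W/\|w\|_{2/3}$ arbitrarily small in which every schedule has*

$$
\liminf_{T\to\infty}J\ge(1-\varepsilon)\frac\Theta B\,R\|w\|_{2/3}.
$$

*Proof.* Scale so that $R=1$. Let $\mathbb D$ be the unit disc, $V=\sum w_s^{2/3}$ and $\Gamma=\Theta/(B-2)$. Fix a small $\delta>0$. All constants in $O(\cdot)$ are absolute.

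*Cells and sweeps.* By [16], for any positive target areas summing to $\pi$, there are numbers $\psi_s$ such that the convex cells

$$
K_s=\{y\in\mathbb D:\ \langle y,x_s\rangle+\psi_s\ge\langle y,x_j\rangle+\psi_j\ \text{ for all }j\}
$$

have those areas. Choose the areas $\pi p_s$, with $p_s=w_s^{2/3}/V$.

Let $\lambda_{ij}$ be the length of the wall between $K_i$ and $K_j$, and put $d_{ij}=|x_i-x_j|$. The outward normal of $K_i$ on this wall is $(x_j-x_i)/d_{ij}$. Apply the divergence theorem to the constant field $x_s$ on each $K_s$ and add. Only the walls and the unit circle contribute, so

$$
\sum_{i<j}\lambda_{ij}d_{ij}\le2\pi. \tag{4}
$$

Fix a unit vector $e$. The line parallel to $e$ at signed offset $v$ defines a *sweep*, which visits the SNs of the cells it crosses, in order. We ignore the finitely many offsets whose lines pass through a vertex or along a wall. Let $L(v)$ be the length of the sweep, with $L(v)=0$ if the line misses $\mathbb D$.

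Put $c_{ij}=|\langle e,x_i-x_j\rangle|/d_{ij}$. Wall $ij$ is crossed for a set of offsets of measure $\lambda_{ij}c_{ij}$. Thus

$$
\Lambda:=\int L\,dv=\sum_{i<j}\lambda_{ij}d_{ij}c_{ij}\le2\pi .
$$

For uniformly random $e$ we have $\mathbb E\,c_{ij}=2/\pi$, so $\mathbb E\,\Lambda\le4$.

Along a sweep, $\langle e,x_s\rangle$ increases. Hence $\sum d_{ij}c_{ij}\le2$, where the sum is over the crossed walls. By Cauchy–Schwarz, $L(v)^2\le2\sum d_{ij}/c_{ij}$ over the same walls. Integrating and using (4) gives

$$
\int L^2\,dv\le4\pi. \tag{5}
$$

*Choice of direction.* Let $\omega_s$ be the width of $K_s$ perpendicular to $e$. The symmetric body $K_s-K_s$ has area at least $4\pi p_s$ by the Brunn–Minkowski inequality. Its polar body has area $\pi\,\mathbb E\,\omega_s^{-2}$. The Blaschke–Santaló inequality bounds the product of these two areas by $\pi^2$; see [18] for both inequalities. Therefore $\mathbb E\,\omega_s^{-1}\le1/(2\sqrt{p_s})$.

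It follows that $H=\sum_sw_s/\omega_s$ has $\mathbb E\,H\le V^{3/2}/2$. Applying Cauchy–Schwarz to $\sqrt{(\Lambda+\delta)H}$, we can fix a direction with

$$
(\Lambda+\delta)H\le(2+\delta/2)V^{3/2}. \tag{6}
$$

*Rounds.* A *round* with phase $\xi\in\mathbb R/\mathbb Z$ consists of the sweeps at offsets $(j+\xi)/\nu$, $j\in\mathbb Z$. Their total length $X(\xi)$ has Fourier coefficients $\nu\hat L(n\nu)$. For uniform $\xi$, it has mean $\nu\Lambda$ and variance $\nu^2\sum_{n\ne0}|\hat L(n\nu)|^2$.

The reciprocals of the positive integers in any interval $[y,2y]$ sum to at most 2. A change of variables, Plancherel's identity and (5) then give

$$
\frac1M\int_M^{2M}\sum_{n\ne0}|\hat L(n\nu)|^2\,d\nu\le\frac{8\pi}M .
$$

Take $M$ to be $B$ times a large constant depending on $\delta$. We can choose $\nu\in[M,2M]$ so that the standard deviation of $X$ is at most $\delta^2\nu$.

A round has $O(\nu)$ sweeps. Their endpoints and the BS have a tour of length $O(\sqrt\nu)$ [8]. Add this tour to the sweeps, and pair the odd-degree vertices along it. The result is a closed walk through the BS of length $X+O(\sqrt\nu)$.

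Cut the walk into pieces of length at most $B-2$ and join both ends of each piece to the BS. Each piece becomes a feasible trip and takes at most $\Theta$, including recharging. The round thus needs time at most $\Gamma(X+O(\sqrt\nu)+B)$. For $M$ large enough, we can pad it by waiting so that it takes exactly

$$
Y=\Gamma(X+\delta\nu).
$$

The mean of $Y$ is $\mu=\Gamma\nu(\Lambda+\delta)$, and its standard deviation is at most $\delta\mu$.

*Timing.* Give round $n\in\mathbb Z$ the phase $\xi+n/\varphi$, with $\xi$ uniform, and call its duration $Y_n$. The schedule flies the rounds $n\ge0$. SN $s$ is served whenever the phase lies in an arc of length $x=\min\{1,\nu\omega_s\}$. Let $N$ be the least $i\ge1$ for which the phase of round $-i$ lies in this arc.

Choose $k\ge1$ with $\varphi^{-k}<x\le\varphi^{1-k}$. By the three-gap theorem [19], the return times of the points of the arc are the Fibonacci numbers $F_k,F_{k+1},F_{k+2}$, where $F_1=F_2=1$. They occur on sets of measures

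$$
x-\varphi^{-k},\qquad x-\varphi^{-k-1},\qquad \varphi^{1-k}-x,
$$

respectively. Hence $N\le F_{k+2}=O(1/x)$, and $\mathbb E\,N$ is the integral over the arc of $n(n+1)/2$, where $n$ is the return time. Substituting $F_k=\varphi^k/\sqrt5+O(\varphi^{-k})$ and $y=\varphi^kx$ yields

$$
\mathbb E\,N=\frac{\varphi\,y(\varphi^2-y)}{5x}+O(1)\le\frac{\varphi^5}{20x}+O(1).
$$

In the two-sided sequence of rounds, the age of $s$ during round 0 is at most $\sum_{i=0}^NY_{-i}$. Starting with zero ages can only reduce the ages. By Cauchy–Schwarz,

$$
\mathbb E\big[Y_0Y_{-i}\mathbf 1_{N\ge i}\big]\le\mu^2\big(\Pr(N\ge i)+3\delta\big).
$$

Sum this over $0\le i\le F_{k+2}$ and divide by $\mu$. By the ergodic theorem, for almost every $\xi$ the long-run average age of $s$ is at most

$$
\mu\Big(\frac{\varphi^5/20+O(\delta)}{\nu\omega_s}+O(1)\Big).
$$

Multiplying by $w_s$, summing, and using (6) bounds the cost by

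$$
\Gamma\big(\varphi^5/10+O(\delta)\big)V^{3/2}+O(\Gamma\nu W).
$$

This proves part 1.

*Lower bound.* By the Vitali covering theorem, $\mathbb D$ contains finitely many disjoint closed discs that avoid the BS and have radii $\rho_s\le\delta$ with $\sum\rho_s^2\ge1-\delta$. Put an SN of weight $\rho_s^3$ at each centre. Then $V=\sum\rho_s^2\ge1-\delta$ and $W\le\delta V$.

Suppose $n_s$ trips deliver a sample of $s$ by time $T$. Each flies at least $2\rho_s$ inside the disc of $s$. With linear or instantaneous charging, the airborne time is at most $B(T+\tau)/\Theta$. Therefore

$$
\sum_s2\rho_sn_s\le B(T+\tau)/\Theta .
$$

The deliveries divide $[0,T]$ into $n_s+1$ intervals, so the average age of $s$ is at least $T/(2(n_s+1))$. By Cauchy–Schwarz,

$$
J\ge\frac{T\big(\sum_s\sqrt{w_s\rho_s}\big)^2}{\sum_s2\rho_s(n_s+1)} .
$$

Thus $\liminf J\ge(\Theta/B)V^2\ge(\Theta/B)\sqrt{1-\delta}\,V^{3/2}$, which proves part 2. ∎

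When $W/\|w\|_{2/3}\to0$, the two bounds differ by a factor less than $1.11B/(B-2R)$. For the ratio $B=6R$ used in [1], this factor is below $1.67$.

## VI. Conclusion

For random deployments in the plane, one norm inequality describes the achievable ages up to a constant factor, and monotone trips meet the corresponding deadlines on every deployment. Visiting rates combine in the Euclidean norm within a zone and add across zones, with the battery setting the size of the zones.

Two limitations remain. The converse constant depends on $\kappa$, so it deteriorates when the SNs are confined to a small part of their zones. Theorem 7 leaves a factor $\varphi^5/10$ even for large batteries, and we do not know whether it can be removed.
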